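\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}{Lemma}
\numberwithin{lemma}{section}
\newtheorem{corollary}{Corollary}
\numberwithin{corollary}{section}
\newtheorem{definition}{Definition}
\numberwithin{definition}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\newcommand{\Pn}{\mathcal{P}_n}

\title{On Equality in the Triangle Inequality\\ for the R\'enyi Metric: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorted probability vectors of length $n$ form a lattice $\Pn$ under majorization, on which the R\'enyi entropy defines the distance $d_\alpha(p,q)=H_\alpha(p)+H_\alpha(q)-2H_\alpha(p\vee q)$. Hariharan, Krishnan and Deshpande (2026) proved that, for $\alpha\in(1,\infty)$, one has $d_\alpha(p,q)=d_\alpha(p,r)+d_\alpha(r,q)$ exactly when $p\preceq r\preceq p\vee q$ or $q\preceq r\preceq p\vee q$, and that this condition remains sufficient at $\alpha=1$. We give a short, self-contained proof of their theorem. Each $p$ is represented by a plane region of weighted area $\sum_i p_i^\alpha$, in such a way that joins become unions. The theorem is then read off from an inclusion--exclusion identity for three sets. The proof uses neither the lattice meet, nor supermodularity, nor Schur-concavity. The same regions also give the exact equality condition at $\alpha=1$.
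\end{abstract}

\section{Introduction}
\label{sec:intro}

Majorization compares probability distributions by how concentrated they are, without regard to the names of the outcomes \cite{HLP1934,MOA2011}. It turns the set $\Pn$ of sorted distributions into a lattice \cite{Bapat91,CV02}, and entropies can be used to measure distances in this lattice.

The first such distance, due to Cicalese, Gargano and Vaccaro \cite{CGV13}, rests on the supermodularity of the Shannon entropy \cite{CV02}. Yadav and Shkel \cite{YS26} extended it to a metric $d_\alpha$ for every R\'enyi order $\alpha\in[1,\infty)$. They obtain the required supermodularity by applying Jensen's inequality to the slopes of Lorenz curves, first on unit intervals and then on the blocks that are averaged in forming the join. St\'evins, Jabbour, Deside and Cerf \cite{SJDC26} obtain it from a `precursor' majorization relation between concatenated vectors, which they prove with $T$-transforms. Related inequalities for power divergences and Sharma--Mittal entropies appear in \cite{vEH10} and \cite{BV26}, respectively.

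Hariharan, Krishnan and Deshpande \cite[Theorem~3.2]{HKD26} determined all triples for which the triangle inequality of $d_\alpha$ is tight, when $\alpha\in(1,\infty)$. Theirs is the only earlier proof known to us. It reduces tightness to three lattice conditions, using supermodularity and strict Schur-concavity. One of the conditions is then resolved by a strict supermodularity lemma, whose proof combines the precursor relation of \cite{SJDC26} with the Hardy--Littlewood--P\'olya inequality.

In this work, we replace that chain of results by a computation with three sets. The observation behind it is that a straight line lies above the Lorenz curve of $p\vee q$ if and only if it lies above the Lorenz curves of both $p$ and $q$. So, if a distribution is described by the lines that do \emph{not} lie above its Lorenz curve, the join is a union and never has to be computed. The paper is organized as follows.
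\begin{itemize}
\item \textit{A short proof of the equality theorem:} Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:main} proves the full theorem of \cite{HKD26} from one elementary lemma and one identity. The only fact used about the lattice is the standard description of the join, which is verified in the Appendix.
\item \textit{Two by-products:} In Section~\ref{sec:consequences}, the supermodularity of $H_\alpha$ for $\alpha\in(1,\infty)$ and its equality cases are recovered as the special case $r=p\wedge q$. We also find the exact equality condition for $d_1$. Neither result is needed for the main proof.
\end{itemize}

The individual ingredients are classical. Testing majorization with the functions $\sum_i(p_i-t)^+$ goes back to Hardy, Littlewood and P\'olya (see \cite[Chapter~4, Sec.~B]{MOA2011}). That suprema in the convex order correspond to pointwise maxima of such functions is known from \cite{KR00,MS06}. Writing $a^\alpha$ as a mixture of the functions $(a-t)^+$ is Taylor's formula, as used for $f$-divergences in \cite{LV06}. The expansion of a product in our last step is the usual passage from submodularity to log-submodularity \cite[Lemma~2.6.6]{Topkis1998}, versions of which occur in \cite[proof of Theorem~3]{YS26} and \cite[Appendix~C]{HKD26}. Our contribution is to combine these ingredients so that the equality conditions appear directly as the vanishing of set differences.

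\emph{Notation:} We fix $n\ge2$, use natural logarithms with $0\log0=0$, and put $a^+=\max\{a,0\}$. The index $k$ ranges over $\{0,\dots,n\}$ unless stated otherwise.

\section{Preliminaries: Majorization and the R\'enyi Metric}
\label{sec:setup}

Let $\Pn$ consist of all $p\in\mathbb R^n$ with $p_1\ge\dots\ge p_n\ge0$ and $\sum_ip_i=1$. The \emph{Lorenz curve} of $p$ is the function $S_p(k)=p_1+\dots+p_k$, with $S_p(0)=0$. It is concave, meaning that its increments do not increase.

\begin{definition}[Majorization and join]
We write $p\preceq q$ when $S_p\le S_q$ pointwise. The least upper bound and greatest lower bound of $p,q$ in this order are the \emph{join} $p\vee q$ and the \emph{meet} $p\wedge q$.
\end{definition}

The Lorenz curve of the join is the least concave majorant of $\max\{S_p,S_q\}$ (see \cite{CV02} or the Appendix). In other words, for every concave $L:\{0,\dots,n\}\to\mathbb R$,
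\begin{equation}
\label{eqn:join}
S_{p\vee q}\le L\iff S_p\le L\ \text{ and }\ S_q\le L.
\end{equation}

\begin{definition}[The R\'enyi metric \cite{CGV13,YS26}]
For $p\in\Pn$, let $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$ when $\alpha\in(1,\infty)$, and let $H_1(p)=-\sum_ip_i\log p_i$. For $\alpha\in[1,\infty)$, set
\[
d_\alpha(p,q)=H_\alpha(p)+H_\alpha(q)-2H_\alpha(p\vee q).
\]
\end{definition}

Half of the slack in the triangle inequality is
\begin{align}
\delta_\alpha&:=\tfrac12\bigl[d_\alpha(p,r)+d_\alpha(r,q)-d_\alpha(p,q)\bigr]\nonumber\\
&=H_\alpha(r)+H_\alpha(p\vee q)-H_\alpha(p\vee r)-H_\alpha(q\vee r).
\label{eqn:slack}
\end{align}

\section{Equality in the Triangle Inequality for $d_\alpha$}
\label{sec:main}

The result to be proved is the following. The triangle inequality itself comes out of the proof, so we include it in the statement.

\begin{theorem}[{Equality in the triangle inequality \cite{HKD26}}]
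\label{thm:main}
Let $\alpha\in(1,\infty)$ and $p,q,r\in\Pn$. Then $d_\alpha(p,q)\le d_\alpha(p,r)+d_\alpha(r,q)$, with equality if and only if
\begin{equation}
\label{eqn:condition}
p\preceq r\preceq p\vee q\qquad\text{or}\qquad q\preceq r\preceq p\vee q.
\end{equation}
Condition \eqref{eqn:condition} implies equality for $\alpha=1$ as well.
\end{theorem}

There are two steps. Lemma~\ref{lem:regions} translates joins, power sums and the order into statements about sets. Inclusion--exclusion then finishes the proof.

\subsection{Distributions as plane regions}

For $p\in\Pn$ and $t\ge0$, define
\begin{equation}
\label{eqn:T}
T_p(t):=\sum_{i=1}^n(p_i-t)^+=\max_k\,\bigl[S_p(k)-kt\bigr].
\end{equation}
The two expressions agree because the numbers $p_i-t$ are non-increasing in $i$, so the positive ones come first. For the same reason, when $t=p_j$ the maximum is attained at $k=j$.

In the quadrant $\Omega=\{(t,c):t>0,\ c\ge0\}$, let
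\[
A_p:=\{(t,c)\in\Omega: c<T_p(t)\}
\]
be the region under the graph of $T_p$. For $\alpha\in(1,\infty)$, let $\mu$ be the measure $\alpha(\alpha-1)\,t^{\alpha-2}\,dt\,dc$ on $\Omega$.

\begin{lemma}[Joins are unions]
\label{lem:regions}
Let $\alpha\in(1,\infty)$ and $p,q\in\Pn$. Then,
\begin{enumerate}
\item[(a)] $A_{p\vee q}=A_p\cup A_q$;
\item[(b)] $\mu(A_p)=\sum_ip_i^\alpha$;
\item[(c)] if $\mu(A_p\setminus A_q)=0$, then $p\preceq q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By \eqref{eqn:T}, a point $(t,c)\in\Omega$ lies outside $A_p$ exactly when $S_p(k)\le c+kt$ for all $k$. Apply \eqref{eqn:join} to the line $L(k)=c+kt$.

(b) Integrating first in $c$,
\[
\mu(A_p)=\sum_i\int_0^{p_i}\alpha(\alpha-1)\,t^{\alpha-2}(p_i-t)\,dt=\sum_ip_i^\alpha.
\]

(c) Suppose $S_p(j)>S_q(j)$ for some $j\in\{1,\dots,n\}$. By \eqref{eqn:T},
\[
T_p(q_j)\ge S_p(j)-jq_j>S_q(j)-jq_j=T_q(q_j).
\]
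By continuity, $T_p>T_q$ on an interval $(q_j,q_j+\varepsilon)$. The region between the two graphs over this interval lies in $A_p\setminus A_q$ and has positive measure.
\end{IEEEproof}

\subsection{An identity for three sets}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{If part:} By symmetry, assume $p\preceq r\preceq p\vee q$. Then $p\vee r=r$. Also $p\vee q\preceq r\vee q\preceq p\vee q$, so $q\vee r=p\vee q$. The terms of \eqref{eqn:slack} therefore cancel in pairs, for every $\alpha\in[1,\infty)$.

\emph{Inequality and only if part:} Let $\alpha\in(1,\infty)$, and write $P,Q,R$ for $A_p,A_q,A_r$. By (a) and (b), these sets and their unions have finite positive measure, and \eqref{eqn:slack} becomes
\begin{equation}
\label{eqn:ratio}
(\alpha-1)\,\delta_\alpha=\log\frac{\mu(P\cup R)\,\mu(Q\cup R)}{\mu(R)\,\mu(P\cup Q)}.
\end{equation}
Put $m=\mu(R)$, $a=\mu(P\setminus R)$ and $b=\mu(Q\setminus R)$, so that the numerator is $(m+a)(m+b)=ab+m(m+a+b)$. By inclusion--exclusion,
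\begin{align*}
m+a+b&=\mu(P\cup Q\cup R)+\mu\bigl((P\cap Q)\setminus R\bigr)\\
&=\mu(P\cup Q)+u+v,
\end{align*}
where $u=\mu\bigl(R\setminus(P\cup Q)\bigr)$ and $v=\mu\bigl((P\cap Q)\setminus R\bigr)$. Hence
\begin{equation}
\label{eqn:identity}
\mu(P\cup R)\,\mu(Q\cup R)-\mu(R)\,\mu(P\cup Q)=ab+m(u+v).
\end{equation}
The right side is non-negative, so $\delta_\alpha\ge0$.

If $\delta_\alpha=0$, then $ab=0$ and $u=0$. By (c), $ab=0$ gives $p\preceq r$ or $q\preceq r$. By (a), $u=\mu(A_r\setminus A_{p\vee q})$, so by (c) again, $u=0$ gives $r\preceq p\vee q$. This is \eqref{eqn:condition}.
\end{IEEEproof}

\section{Supermodularity and the Shannon Case}
\label{sec:consequences}

\subsection{Strict supermodularity of the R\'enyi entropy}

The earlier proof of Theorem~\ref{thm:main} starts from the following fact. Here it is a special case of the theorem.

\begin{corollary}[{\cite{YS26}; equality cases in \cite{HKD26}}]
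For $\alpha\in(1,\infty)$ and $p,q\in\Pn$,
\[
H_\alpha(p)+H_\alpha(q)\le H_\alpha(p\wedge q)+H_\alpha(p\vee q),
\]
with equality if and only if $p\preceq q$ or $q\preceq p$.
\end{corollary}

\begin{IEEEproof}
Take $r=p\wedge q$. Then $p\vee r=p$ and $q\vee r=q$, so by \eqref{eqn:slack} the right side exceeds the left by $\delta_\alpha\ge0$. For this $r$, condition \eqref{eqn:condition} says that $p\preceq q$ or $q\preceq p$.
\end{IEEEproof}

\subsection{Equality in the triangle inequality for $d_1$}

The two alternatives in \eqref{eqn:condition} come from the product $ab$ in \eqref{eqn:identity}. At $\alpha=1$ the distance is a weighted $L^1$ distance, and no such product occurs.

\begin{proposition}
\label{prop:shannon}
For $p,q,r\in\Pn$,
\begin{equation}
\label{eqn:L1}
d_1(p,q)=\int_0^1\bigl|T_p(t)-T_q(t)\bigr|\,\frac{dt}{t}.
\end{equation}
Moreover, $d_1(p,q)=d_1(p,r)+d_1(r,q)$ if and only if $\min\{T_p,T_q\}\le T_r\le\max\{T_p,T_q\}$ on $(0,1]$.
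\end{proposition}

\begin{IEEEproof}
For $x\in[0,1]$, we have $x-(x-t)^+=\min\{x,t\}$ and $\int_0^1\min\{x,t\}\,dt/t=x-x\log x$. Summing over the entries of $p$ gives
\[
1+H_1(p)=\int_0^1\bigl(1-T_p(t)\bigr)\,\frac{dt}t.
\]
Lemma~\ref{lem:regions}(a), which does not involve $\alpha$, says that $T_{p\vee q}=\max\{T_p,T_q\}$ for $t>0$. Since $2\max\{x,y\}-x-y=|x-y|$, we obtain \eqref{eqn:L1}.

The function $|T_p-T_r|+|T_r-T_q|-|T_p-T_q|$ is continuous and non-negative. It vanishes at $t$ exactly when $T_r(t)$ lies between $T_p(t)$ and $T_q(t)$. The second claim follows.
\end{IEEEproof}

\begin{example}[Condition \eqref{eqn:condition} is not necessary at $\alpha=1$]
We use the vectors of \cite[Example~4]{HKD26}:
\begin{align*}
p&=(0.45,0.25,0.2,0.1), & q&=(0.4,0.3,0.25,0.05),\\
r&=(0.4,0.3,0.2,0.1), & p\vee q&=(0.45,0.25,0.25,0.05).
\end{align*}
The two rows contain the same eight numbers, so $T_p+T_q=T_r+T_{p\vee q}$. Thus $T_r=\min\{T_p,T_q\}$, and Proposition~\ref{prop:shannon} gives equality for $d_1$. However, $S_r(1)<S_p(1)$ and $S_r(3)<S_q(3)$, so \eqref{eqn:condition} fails.
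\end{example}

\section{Conclusion}

Passing from a Lorenz curve to the region under $T_p$ turns the join into a union. For $\alpha\in(1,\infty)$, it also turns the power sum into a measure. The triangle inequality for these orders, its equality cases, and the strict supermodularity of $H_\alpha$ on incomparable pairs then all follow from the identity \eqref{eqn:identity}.

\appendix[Proof of the Join Formula \eqref{eqn:join}]

Let $\mathcal L$ be the family of concave functions on $\{0,\dots,n\}$ that lie above both $S_p$ and $S_q$. Let $J$ be its pointwise infimum, which is again concave and lies above both. The functions $k\mapsto k$ and $k\mapsto1$ belong to $\mathcal L$, so $J(0)=0$ and $J\le1=J(n)$. The increments of $J$ are therefore non-increasing, end with a non-negative one, and sum to $1$. Hence $J=S_z$ for some $z\in\Pn$ with $p,q\preceq z$.

If $w\in\Pn$ is any upper bound of $p$ and $q$, then $S_w\in\mathcal L$, so $z\preceq w$. Thus $z=p\vee q$. Finally, a concave $L$ satisfies $J\le L$ exactly when $L\in\mathcal L$, which is \eqref{eqn:join}.

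\end{document}
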